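# RECALL WITHOUT THE TARGET: A SHARP THRESHOLD FOR WHAT A SINGLE ATTENTION HEAD KNOWS FROM ITS WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head built from outer products of random vectors in dimension $d$ stores order $d^2/\log d$ associations, by attending to a designated target and decoding it. We ask what the head remembers once that target is deleted. It keeps giving the right answer up to a second capacity scale, $d^{3/2}/\sqrt{\log d}$, because it assembles a substitute for the target from the unrelated tokens that remain. We derive its limiting accuracy in terms of load, context length and attention scale. We then find the limit for every possible decoder. With a vocabulary of polynomial size $N$, recovery from the weights has an all-or-nothing threshold at $d^{3/2}/\sqrt{\max\{3\log d,\frac43\log N\}}$ stored associations. For a minimal vocabulary and a long context, the unmodified head attains this threshold, including its constant. Well above $d^{3/2}$, the head still answers every intact sequence correctly, but without the targets the weights carry vanishing information about any given answer.

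## 1 INTRODUCTION

A head has a query-key circuit that chooses a position and an output-value circuit that reads it (Elhage et al., 2021). Anonymous (2026) turns this division into a memory. Each of $T$ sequences has a query $q_t$, a target representation $k_t$ and an output token $y_t$ with unembedding $u_{y_t}$. The weights are
$$W_{QK}=\beta\sum_t q_tk_t^\top,\qquad W_{OV}=\kappa^{-1}\sum_t u_{y_t}k_t^\top .$$
Up to a load of order $d^2/\log d$, each query puts almost all its attention on its target, and the target is decoded correctly.

Is the target needed? In this construction every position of every sequence has its own independent representation, so no other token in the context resembles it. Neither matrix pairs a query with an output. However, the same vectors $k_t$ occur in both matrices, so $W_{OV}W_{QK}^\top$ contains the terms $u_{y_t}q_t^\top$, buried in interference. Whether they can be read decides whether an association resides in the weights alone, or only in the weights and the context together.

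We answer this question in the model of Anonymous (2026), with sequence length $S$ and vocabulary size $N$ polynomial in $d$.

- **The head can do without its target.** At the best attention scale, it recalls $y_t$ after deletion up to the sharp threshold
$$T_{\rm head}=\frac{d^{3/2}}{\sqrt{2\log N}}\sqrt{\frac{S}{S+ed}} .$$
Additional distractors help (Theorem 3).
- **We determine what any decoder can do.** An observer who has the weights, the vocabulary and all the queries recovers $y_t$ with probability tending to one below, and to zero above,
$$T_{\rm leak}=\frac{d^{3/2}}{\sqrt{\max\{3\log d,\ \frac43\log N\}}}.$$
We also compute the entropy of the answer to leading order (Theorem 6).
- **The answer is recovered although the target is not.** No estimator has expected correlation above $O(\sqrt{d/T})$ with the deleted vector (Proposition 7).

## 2 RELATED WORK

**Capacity with the cue present.** Outer-product memories in Transformers are studied by Bietti et al. (2023) and Nichani et al. (2025). For an optimal linear memory with Gaussian embeddings, Barnfield et al. (2026) prove the sharp threshold $d^2=2T\log T$. Giorlandino et al. (2026) obtain it for a model with independent competitors and treat rank constraints. These thresholds, like the bound of Anonymous (2026), concern a memory that is given its key. To our knowledge, recall with the key withheld has not been analysed. Table 1 compares the settings.

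**Attention over an uninformative context.** Xu & Fang (2026) show that, in the long-context limit, a head applies the product of its value matrix, the context covariance and its query-key matrix to the query. This is the mechanism behind Theorem 3. We need it at finite context length in growing dimension, where sampling error competes with interference. McGrath et al. (2023) observe that language models compensate for an ablated layer through other layers. Here the compensation occurs within one head.

**Information in random projections.** Stacked together, the two weight matrices are a random projection of the table of query-output pairs. Random projections are known to give privacy guarantees (Zhou et al., 2009; Blocki et al., 2012). Balancing the information per pair against $\log T$ is familiar from database alignment (Dai et al., 2019), and all-or-nothing transitions are familiar from sparse estimation (Reeves et al., 2019; Niles-Weed & Zadik, 2020). Our observation has no additive noise, and the spherical projection has no density. We handle this by combining an entropy inequality of Zamir & Feder (1993) with the Fourier and Brascamp–Lieb argument of Ball (1989).

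## 3 PRELIMINARIES

We write $d$ for the head dimension and let $d\to\infty$. Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The symbols $H,h,I,\mathrm{KL}$ denote entropy, differential entropy, mutual information and relative entropy, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between occurrences.

We write $X=\tilde O(a)$ if $|X|\le a(\log d)^C$ with failure probability smaller than every power of $d$. Polynomially many such bounds hold simultaneously.

**Concentration.** For $T\ge m$ independent, centred, isotropic vectors $z_r\in\mathbb R^m$ with bounded sub-Gaussian norm,
$$\Big\|\frac1T\sum_r z_rz_r^\top-I\Big\|\le C\sqrt{m/T}\tag{1}$$
with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1).

A uniform $x\in\mathbb S^{d-1}$ satisfies $\mathbb Ee^{s\langle x,v\rangle}\le e^{s^2/2d}$ for each unit vector $v$. For independent uniform $x_r$ and fixed coefficients $a$,
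$$\Big\langle\sum_r a_rx_r,v\Big\rangle=\tilde O\big(\|a\|/\sqrt d\big),\qquad \Big\|\sum_r a_rx_r\Big\|=\|a\|\big(1+\tilde O(d^{-1/2})\big).\tag{2}$$
The first bound is Chernoff's. For the second, take independent radii $\rho_r=1+\tilde O(d^{-1/2})$ with $\rho_rx_r\sim N(0,I/d)$. The Gaussian sum has the stated norm. Given the radii, the first bound applied to each coordinate gives $\|\sum_ra_r(\rho_r-1)x_r\|=\tilde O(\|a\|/\sqrt d)$.

**Entropy and integral inequalities.** Let $P\in\mathbb R^{m\times T}$ have orthonormal rows and nonzero columns $p_r$. Put $\ell_r=\|p_r\|^2$, so that $\sum_r\ell_r=m$. If $X\in\mathbb R^T$ has independent coordinates with densities, the inequality of Zamir & Feder (1993) gives
$$h(PX)\ge\sum_r\ell_r\,h(X_r).\tag{3}$$
For integrable $f_r\ge0$ on $\mathbb R^2$, the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) gives
$$\int_{\mathbb R^{m\times2}}\prod_r f_r\big(\Xi^\top p_r/\sqrt{\ell_r}\big)^{\ell_r}\,d\Xi\le\prod_r\Big(\int_{\mathbb R^2}f_r\Big)^{\ell_r}.\tag{4}$$
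For a uniform permutation $\pi$ of $[N]$ and functions $f_i\ge0$, Carlen et al. (2006) prove
$$\mathbb E\prod_i f_i(\pi(i))\le\prod_i\Big(\frac1N\sum_jf_i(j)^2\Big)^{1/2}.\tag{5}$$

## 4 PROBLEM FORMULATION

**Stored Sequences:** The representations $x_s^t$, for $t\in[T]$ and $s\in[S]$, and the unembeddings $u_1,\dots,u_N$ are independent and uniform on $\mathbb S^{d-1}$. Sequence $t$ has query $q_t=x_S^t$ and target $k_t=x_{j_t}^t$, where $j_t\ne S$ is fixed. The outputs $y=(y_1,\dots,y_T)$ form a uniformly random injection into $[N]$, independent of the vectors.

**Weights:** Let $Q,K,V$ be the $d\times T$ matrices with columns $q_r$, $k_r$ and $v_r=u_{y_r}$. Put
$$A=QK^\top,\qquad B=VK^\top .$$
Then $W_{QK}=\beta A$ and $W_{OV}=B/\kappa$, for known positive scalars $\beta,\kappa$.

**Deletion:** Fix $t$ and remove position $j_t$. The head computes
$$\alpha_s\propto\exp(\beta q_t^\top Ax_s^t),\qquad \bar x=\sum_{s\ne j_t}\alpha_sx_s^t,\qquad \hat y_t=\arg\max_j\langle u_j,B\bar x\rangle ,$$
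with the softmax taken over $s\neq j_t$. The query can still attend to itself.

**Observer:** An arbitrary decoder is a function of
$$\mathcal O=\big(A,\ B,\ (u_j)_{j\in[N]},\ (x_s^r)_{r\in[T],\,s\ne j_r}\big).$$
This includes running the head on any prompt computed from these data.

**Scaling:** Fix $\eta,C_0>0$ and assume throughout that
$$d^{1+\eta}\le T\le N\le d^{C_0},\qquad S\le d^{C_0}.$$
Constants and error terms depend only on $\eta$ and $C_0$. By symmetry, each success probability is also the expected fraction of sequences answered correctly.

## 5 OUR APPROACH

The query scores the context against the vector
$$w=A^\top q_t=k_t+\sum_{r\ne t}\langle q_t,q_r\rangle k_r,\qquad \hat w=w/\|w\| .$$
The direction $\hat w$ has correlation only about $\sqrt{d/T}$ with the target. Decoder interference, however, has size $\sqrt T/d$. The ratio of the two is
$$\boxed{\lambda=d^{3/2}/T .}$$

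### 5.1 Objective

We first measure how well attention over the remaining tokens approximates $\hat w$, and how the decoder responds. Section 6 then bounds all the information in the two matrices. Proofs of the propositions are in the appendices.

### 5.2 Attention without the Target

The distractor scores have standard deviation approximately $b=\beta\sqrt T/d$. Define
$$\Gamma=Sb^2e^{-b^2},\qquad \Lambda=\lambda^2\frac{\Gamma}{d+\Gamma},\qquad \Lambda_*=\lambda^2\frac{S}{S+ed}.$$
Then $\Lambda\le\Lambda_*$, with equality at $b=1$.

**Proposition 1 (Direction of the attention output).** *Let $S\ge d^\eta$, and write $\bar x/\|\bar x\|=\cos\theta\,\hat w+\sin\theta\,\xi$ with $\theta\in[0,\pi]$ and $\xi\perp w$. Given $(w,K)$, the vector $\xi$ is uniform on the unit sphere of $w^\perp$. With probability $1-o(1)$:*

*(a) if $b^2\le\frac15\log S$, then $\lambda\cos\theta=\sqrt\Lambda\,(1+O(d^{-c}))+O(d^{-c})$;*

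*(b) if $b^2>\frac15\log S$, then $\lambda|\cos\theta|\le\sqrt{\Lambda_*}$.*

### 5.3 Decoder Response

Normalise the logits as $X_j(x)=\sqrt d\,\langle u_j,Bx\rangle/\|Bx\|$.

**Proposition 2 (Gaussian logits).** *Fix $y$. Let $x=\bar x/\|\bar x\|$, or let $x=\hat w$ and $\theta=0$. There is a coupling with independent standard normals $\zeta_1,\dots,\zeta_N$ such that, with probability $1-o(1)$, for all $j$,*
$$X_j(x)=\zeta_j+\mathbf 1\{j=y_t\}\,\lambda\cos\theta\,(1+O(d^{-c}))+O(d^{-c}).$$

**Theorem 3 (Recall after deletion).** *Let $S\ge d^\eta$. If $b^2\le\frac15\log S$, then*
$$\Pr(\hat y_t=y_t)=\Phi\big(\sqrt\Lambda-\sqrt{2\log N}\big)+o(1),\qquad \frac1\Lambda=\frac{T^2}{d^3}+\frac{Te^{b^2}}{\beta^2S}.$$
*For every $\beta>0$, the success probability is at most $\Phi(\sqrt{\Lambda_*}-\sqrt{2\log N})+o(1)$. The choice $\beta=d/\sqrt T$ attains this bound.*

*Proof.* The maximum of $N-1$ independent standard normals is $\sqrt{2\log N}+o(1)$ in probability. Compare it with $X_{y_t}$ using Propositions 1 and 2. The relative error $O(d^{-c})$ is an additive $o(1)$ when the signal is at most $\log d$. When the signal is larger, the stated probability tends to one regardless of this error. ∎

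The first term of $1/\Lambda$ is interference between the two memories. The second is the error from building $\hat w$ out of finitely many tokens.

## 6 INFORMATION IN THE WEIGHTS

An observer can compute $X_j(\hat w)$ directly. The observer can also test whether token $j$ was stored at all, using
$$D=\frac dT\Big(BB^\top-\frac{\operatorname{tr}BB^\top}{d}I\Big),\qquad M_j=\sqrt{d/2}\;u_j^\top Du_j .$$
A stored token has $M_j\approx\lambda/\sqrt2$. Thus one statistic separates the answer from the other stored tokens, and two separate it from the unused tokens. The number of surviving competitors has exponent
$$\mathcal E=\max\Big\{\log T-\tfrac12\lambda^2,\ \ \log N-\tfrac34\lambda^2\Big\}.$$

**Proposition 4 (Candidate list).** *From $A,B,q_t$ and the unembeddings, one can compute in polynomial time a list $\mathcal L\subset[N]$ such that, with probability $1-o(1)$,*
$$y_t\in\mathcal L,\qquad |\mathcal L\setminus\{y_t\}|\le e^{\mathcal E+o(\log d)} .$$

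The next bound shows that these two statistics exhaust the weights to leading order. Let $\mathcal Y=\{y_1,\dots,y_T\}$ be the unordered set of stored tokens.

**Proposition 5 (Total information).**
$$I(y;\mathcal O)\le\big(\tfrac34+o(1)\big)T\lambda^2+Cd\log d,\qquad I(y;\mathcal O\mid\mathcal Y)\le\big(\tfrac12+o(1)\big)T\lambda^2+Cd\log d .$$

**Theorem 6 (Sharp threshold for every decoder).** *Fix $\varepsilon\in(0,1)$.*

*(a) The entropy of the answer is $H(y_t\mid\mathcal O)=\max\{\mathcal E,0\}+o(\log d)$.*

*(b) If $T\le(1-\varepsilon)T_{\rm leak}$, a polynomial-time decoder finds $y_t$ with probability $1-o(1)$.*

*(c) If $T\ge(1+\varepsilon)T_{\rm leak}$, every decoder has success probability $o(1)$.*

*(d) We have $I(y_t;\mathcal O)=O(d^3/T^2+d\log d/T)$. This tends to zero when $T/d^{3/2}\to\infty$.*

The proof is in Appendix E. In contrast with the answer, the target stays hidden on both sides of the threshold.

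**Proposition 7 (The target is not recoverable).** *Every unit vector $\hat k$ computed from $(\mathcal O,y)$ satisfies $\mathbb E\langle\hat k,k_t\rangle\le C\sqrt{d/T}$.*

## 7 CONSEQUENCES

**The original head can be an optimal decoder.** The memorization theorem of Anonymous (2026) permits $\beta=\Theta(\log d)$. Take this scale and $S\ge d^{3/2}$. At loads of order $d^{3/2}/\sqrt{\log d}$ we have $b\to0$, and the second term of $1/\Lambda$ is negligible. The head's threshold is therefore $d^{3/2}/\sqrt{2\log N}$.

For $N=T$, the vocabulary used in that paper's experiments, this is asymptotic to $d^{3/2}/\sqrt{3\log d}=T_{\rm leak}$. No inspection of the weights improves on the threshold of one forward pass over random tokens. For larger vocabularies, inspection gains a factor of at most $\sqrt{3/2}$, reached once $N\ge d^{9/4}$.

**Deletion can fail to reveal the mechanism.** In the same setting, below the head's threshold, the intact head puts almost all its attention on the target. Yet deleting the target changes a vanishing fraction of predictions. An ablation scored by accuracy would report that the target is irrelevant.

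**Storing more hides each answer.** For $d^{3/2}\ll T\le cd^2/\log d$, the theorem of Anonymous (2026) gives correct recall of every intact sequence with high probability. Theorem 6(d) shows that the target then acts as a secret key. At the top of this range, the observer has only $O(\log^2d/d)$ nats of information about a given answer.

## 8 CONCLUSION

The outer-product head has two capacities. It holds order $d^{3/2}/\sqrt{\log d}$ associations in a form readable from the query alone. Beyond that load, recall requires the targets, whatever the decoder. Our results are asymptotic and concern the explicit construction, and we report no experiments. The corresponding threshold for trained heads, and the critical window of the optimal observer, remain open.

## A ATTENTION OUTPUT

**The Scoring Direction:** Put $a=Q^\top q_t$, so that $w=Ka$. We have $a_t=1$ and $a_r=\tilde O(d^{-1/2})$ for $r\ne t$. By (1), $\|a\|^2=(T/d)(1+O(d^{-c}))$. By (2),
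$$\|w\|=\|a\|(1+\tilde O(d^{-1/2})),\qquad \langle k_r,w\rangle=a_r+\tilde O(\|a\|/\sqrt d).$$
Hence, with probability $1-o(1)$, for all $r$,
$$\|w\|=\sqrt{T/d}\,(1+O(d^{-c})),\qquad \langle k_r,\hat w\rangle=\mathbf 1\{r=t\}\sqrt{d/T}\,(1+O(d^{-c}))+\tilde O(d^{-1/2}).\tag{6}$$

**Proof of Proposition 1.** The conditional law of $a$ given $q_t$ does not depend on $q_t$, by rotational invariance of the other queries. So the $n=S-1$ remaining vectors, *including the query*, are independent and uniform given $(a,K)$. Condition on $(a,K)$ and write
$$x_s^t=\frac{g_s}{\sqrt d}\,\hat w+\sqrt{1-g_s^2/d}\;\xi_s .$$
The $\xi_s$ are independent uniform unit vectors in $w^\perp$, independent of the $g_s$. The scores are $b'g_s$, where $b'=\beta\|w\|/\sqrt d=b(1+O(d^{-c}))$. They do not involve the $\xi_s$, which proves that $\xi$ is uniform.

Since $\max_s|g_s|=\tilde O(1)$, (2) shows that the part of $\bar x$ orthogonal to $w$ has norm $\|\alpha\|(1+\tilde O(d^{-1/2}))$. Therefore
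$$\cos\theta=F(R)(1+O(d^{-c})),\qquad F(z)=\frac{z}{\sqrt{d+z^2}},\qquad R=\frac{\sum_s\alpha_sg_s}{\|\alpha\|}=\frac{\sum_sg_se^{b'g_s}}{(\sum_se^{2b'g_s})^{1/2}}.$$

The odd moments of $g_s$ vanish, and
$$\mathbb Eg_s^{2m}=(2m-1)!!\prod_{i=0}^{m-1}(1+2i/d)^{-1}.$$
The product lies between $1-m^2/d$ and $1$. Summing power series, for $z=O(\sqrt{\log d})$ we get
$$\mathbb Ee^{zg_s}=e^{z^2/2}(1+O(d^{-c})),\qquad \mathbb Eg_se^{zg_s}=ze^{z^2/2}(1+O(d^{-c})),\qquad \mathbb Eg_s^2e^{zg_s}\le(1+z^2)e^{z^2/2}.$$

In case (a), the sum $\sum_se^{2b'g_s}$ has relative variance $O(e^{4b'^2}/n)=O(S^{-1/5})$. The numerator of $R$ has variance at most $n(1+4b'^2)e^{2b'^2}$. Chebyshev's inequality gives, with probability $1-o(1)$,
$$R=\sqrt\Gamma\,(1+O(d^{-c}))+O(\log d).$$
The function $F$ is $d^{-1/2}$-Lipschitz, so the additive error changes $\lambda F(R)$ by $O(d\log d/T)=O(d^{-c})$. Since $\lambda F(\sqrt\Gamma)=\sqrt\Lambda$, part (a) follows.

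In case (b), put $\psi(z)=\log\sum_se^{zg_s}$. By convexity, $\log\|\alpha\|^2=\psi(2b')-2\psi(b')$ is nondecreasing in $b'\ge0$. At $b'^2=\frac16\log S$, the same moment bounds give $\|\alpha\|^2=(1+o(1))S^{-5/6}$ with probability $1-o(1)$. For the actual, larger value of $b'$, we obtain
$$|R|\le 2S^{5/12}\max_s|g_s|=o(\sqrt S).$$
Thus $\sqrt d\,|\cot\theta|=(1+o(1))|R|\le\sqrt{S/e}$. This gives $\lambda|\cos\theta|\le\lambda F(\sqrt{S/e})=\sqrt{\Lambda_*}$. ∎

## B DECODER LOGITS

**Proof of Proposition 2.** Define a unit vector $\mu\in\mathbb R^N$ by $\mu_{y_r}=\langle k_r,x\rangle/\|K^\top x\|$, with all other entries zero. It is independent of the unembeddings, and $Bx$ is a positive multiple of $z=\sum_j\mu_ju_j$.

By (1), $\|K^\top x\|=\sqrt{T/d}\,(1+O(d^{-c}))$. When $x=\bar x/\|\bar x\|$, uniformity of $\xi$ gives $\langle k_r,\xi\rangle=\tilde O(d^{-1/2})$. With (6), this yields
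$$\sqrt d\,\mu_j=\mathbf 1\{j=y_t\}\lambda\cos\theta\,(1+O(d^{-c}))+\tilde O(\sqrt{d/T}).\tag{7}$$

Condition on $\mu$. Choose independent radii so that $G_j=\sqrt d\,\rho_ju_j$ are standard Gaussian vectors, and put $G=\sum_j\mu_jG_j$. Given $G$, the vector $(\langle G_j,G\rangle/\|G\|)_j$ is Gaussian with mean $\|G\|\mu$ and covariance $I-\mu\mu^\top$. We can therefore write it, for some $\zeta\sim N(0,I_N)$, as
$$\frac{\langle G_j,G\rangle}{\|G\|}=\zeta_j+\mu_j\big(\|G\|-\langle\mu,\zeta\rangle\big)=\zeta_j+\sqrt d\,\mu_j+\tilde O(|\mu_j|).$$

To return to the sphere, condition on the radii and on $u_j$. Separating the $j$th summand and applying (2) gives
$$\langle u_j,z-G/\sqrt d\rangle=\tilde O\big(d^{-1}+|\mu_j|d^{-1/2}\big).$$
Each of $\rho_j$, $\|z\|$ and $\|G\|/\sqrt d$ equals $1+\tilde O(d^{-1/2})$. Hence
$$X_j(x)=\zeta_j+\sqrt d\,\mu_j+\tilde O(d^{-1/2}+|\mu_j|).$$
Substituting (7) completes the proof. ∎

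## C CANDIDATE LIST

**Proof of Proposition 4.** Fix $y$ and abbreviate $X_j=X_j(\hat w)$. If $\lambda^2>4\log N$, take $\mathcal L=\{\arg\max_jX_j\}$. By Proposition 2, this equals $\{y_t\}$ with probability $1-o(1)$.

Otherwise $\lambda^2=O(\log d)$. Put $\omega=(\log d)^{1/4}$ and
$$\mathcal L=\{j:\ X_j\ge\lambda-\omega,\ \ M_j\ge\lambda/\sqrt2-\omega\}.$$

**The Matrix $D$:** With Gaussian radii as before, $\tilde B=\sum_r\rho_rv_rk_r^\top$ equals $d^{-1/2}\mathsf G(KK^\top)^{1/2}$, where $\mathsf G$ is a standard Gaussian $d\times d$ matrix. Given $K$ and the radii, the bilinear form of $B-\tilde B$ at any two unit vectors is sub-Gaussian with variance proxy at most $\max_r(\rho_r-1)^2\|K\|^2/d$. A union bound over two $\frac14$-nets, each of size at most $9^d$, gives
$$\|B-\tilde B\|\le C\max_r|\rho_r-1|\,\|K\|=o(\sqrt{T/d}).$$
By (1), $\|\sqrt{d/T}\,B-\mathsf G/\sqrt d\|\to0$ in probability. The matrix $\mathsf G\mathsf G^\top/d$ has bounded norm with high probability, and its spectral mean and variance both tend to $1$. So, with probability $1-o(1)$,
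$$\operatorname{tr}D=0,\qquad\|D\|\le C,\qquad\operatorname{tr}D^2=(1+o(1))d.\tag{8}$$

**The Correct Token:** Write $B=B'+v_tk_t^\top$, and define $D'$ from $B'$ as $D$ is defined from $B$. Expanding,
$$M_{y_t}=\sqrt{d/2}\;v_t^\top D'v_t+\frac{\lambda}{\sqrt2}\Big(1-\frac1d\Big)\big(1+2v_t^\top B'k_t\big).$$
The matrix $D'$ is independent of $v_t$ and also satisfies (8). The first term therefore has conditional mean zero and bounded conditional variance. Also, $\mathbb E(v_t^\top B'k_t)^2=(T-1)/d^2$, and $\lambda\sqrt T/d\to0$. Thus $M_{y_t}-\lambda/\sqrt2$ is bounded in probability. So is $X_{y_t}-\lambda$, by Proposition 2. Hence $y_t\in\mathcal L$ with probability $1-o(1)$.

**Other Stored Tokens:** On the event of Proposition 2, such a token enters $\mathcal L$ only if $\zeta_j\ge\lambda-\omega-1$. The expected number satisfying this inequality is at most $Te^{-\lambda^2/2+o(\log d)}$.

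**Unused Tokens:** Condition on $(Q,K,V)$ satisfying (8), and put $v=Bw/\|Bw\|$. An unused unembedding is $G/\|G\|$ for a fresh standard Gaussian vector $G$. Let $s=(\lambda-\omega)_+$ and $s'=(\lambda/\sqrt2-\omega)_+$. Since $\|G\|^2/d=1+\tilde O(d^{-1/2})$, membership in $\mathcal L$ implies, outside an event of superpolynomially small probability,
$$W:=s\langle G,v\rangle+\frac{s'}{\sqrt{2d}}G^\top DG\ge(1-o(1))(s^2+s'^2).$$
With $\Delta=s'\sqrt{2/d}\,D$, the Gaussian integral and (8) give
$$\mathbb Ee^W=\det(I-\Delta)^{-1/2}\exp\Big(\frac{s^2}2v^\top(I-\Delta)^{-1}v\Big)=e^{(1+o(1))(s^2+s'^2)/2}.$$
By Chernoff's bound, the conditional expected number of unused tokens in $\mathcal L$ is at most $Ne^{-3\lambda^2/4+o(\log d)}$.

Markov's inequality, applied to both counts with an extra factor $\log d$, finishes the proof. ∎

## D INFORMATION BOUNDS

### D.1 Entropy of a Spherical Projection

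**Lemma 8.** *Let $d\ge4$, and let $P$ be as in Section 3 with every $\ell_r\le\frac18$. The $m\times d$ matrix $\Psi=\sqrt d\,PK^\top$ has a density, and*
$$h(\Psi)\ge\frac{md}2\log(2\pi e)-Cm\log d .$$
*Equivalently, its relative entropy from a standard Gaussian matrix is at most $Cm\log d$.*

*Proof.* Let $\mathcal F_i$ record the first $i$ coordinates of every $k_r$. It determines the columns $\Psi_1,\dots,\Psi_i$. We show below that the conditional laws in the following display have densities. It follows that $\Psi$ has a density and, since conditioning reduces entropy,
$$h(\Psi)\ge\sum_{i=1}^{d-2}h(\Psi_i\mid\mathcal F_{i-1})+h(\Psi_{d-1},\Psi_d\mid\mathcal F_{d-2}).$$

The first $d-2$ coordinates of $\sqrt d\,k_r$ are uniform on the ball $\mathcal B$ of radius $\sqrt d$ in $\mathbb R^{d-2}$. For $i\le d-2$, the $i$th coordinates are independent across $r$ given $\mathcal F_{i-1}$, and have densities. Apply (3) conditionally and sum over $i$ using the chain rule. With Stirling's formula,
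$$\sum_{i=1}^{d-2}h(\Psi_i\mid\mathcal F_{i-1})\ge m\log\operatorname{vol}\mathcal B\ge\frac{m(d-2)}2\log(2\pi e)-Cm\log d .$$

Given $\mathcal F_{d-2}$, the last two coordinates of $\sqrt d\,k_r$ are uniform on a circle of some radius $\sigma_r$. The conditional characteristic function of $(\Psi_{d-1},\Psi_d)$ at $\Xi\in\mathbb R^{m\times2}$ is therefore $\prod_rJ_0(\sigma_r\|\Xi^\top p_r\|)$, where $J_0$ is the Bessel function.

There is an absolute $c_0>0$ with $|J_0(z)|\le(1+c_0z^2)^{-1/4}$. Indeed, $J_0(z)=1-z^2/4+O(z^4)$ near zero, $|J_0(z)|<1$ for $z>0$, and $J_0(z)=O(z^{-1/2})$ at infinity. Apply (4) with
$$f_r(z)=(1+c_0\sigma_r^2\ell_r\|z\|^2)^{-1/(4\ell_r)},\qquad \int_{\mathbb R^2}f_r=\frac{4\pi}{c_0\sigma_r^2(1-4\ell_r)}\le\frac C{\sigma_r^2}.$$
The characteristic function is integrable, and Fourier inversion bounds the conditional density by $\prod_r(C/\sigma_r^2)^{\ell_r}$.

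The variable $\sigma_r^2/d$ has law $\mathrm{Beta}(1,\frac{d-2}2)$. So $\sigma_r^2$ has density at most $\frac12$, and $\mathbb E\log\sigma_r^2\ge-\frac12$. Entropy is at least minus the logarithm of the maximal density, which gives
$$h(\Psi_{d-1},\Psi_d\mid\mathcal F_{d-2})\ge-Cm .$$
Adding the bounds proves the first claim. The second follows from $\mathbb E\|\Psi\|_F^2=md$. ∎

### D.2 Proof of Proposition 5

Stack the matrices as
$$Z=\begin{pmatrix}Q\\V\end{pmatrix},\qquad Y=\begin{pmatrix}A\\B\end{pmatrix}=ZK^\top,\qquad \Sigma=ZZ^\top=\frac Td(I+E).$$
Representations other than queries and targets are independent of these variables and can be ignored. Let $\mathcal S=(Q,(u_j)_j)$ for the first bound, and $\mathcal S=(Q,(u_j)_j,\mathcal Y)$ for the second. In each case the quantity to bound is $I(y;Y\mid\mathcal S)$.

Let $\mathcal G$ be the event $\|E\|\le C\sqrt{d/T}$. By (1), $\Pr(\mathcal G^c)\le2e^{-2d}$. Denote the diagonal blocks of $E$ by $E_{11},E_{22}$, and set
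$$E_0=\operatorname{diag}(E_{11},0)\ \text{ in the first case},\qquad E_0=\operatorname{diag}(E_{11},E_{22})\ \text{ in the second}.$$
The matrix $\Sigma_0=(T/d)(I+E_0)$ is a function of $\mathcal S$, because $VV^\top$ depends on $y$ only through $\mathcal Y$. It is positive definite on $\mathcal G$.

Write $\gamma_\Sigma$ for the law of $d$ independent $N(0,\Sigma/d)$ columns. Revealing the indicator of $\mathcal G$ costs at most $\log2$. Conditional mutual information is at most the average divergence from any reference law determined by the conditioning. Hence
$$I(y;Y\mid\mathcal S)\le\log2+\Pr(\mathcal G^c)\,T\log N+\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(P_{Y\mid Z}\,\|\,\gamma_{\Sigma_0})\big].\tag{9}$$

Given $Z$, each column of $Y$ has second moment $\Sigma/d$. The log-ratio of the two Gaussian densities is a constant plus quadratic forms in the individual columns, so
$$\mathrm{KL}(P_{Y\mid Z}\|\gamma_{\Sigma_0})=\mathrm{KL}(P_{Y\mid Z}\|\gamma_\Sigma)+\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma_0}).$$
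On $\mathcal G$, the matrix $P=\Sigma^{-1/2}Z$ has orthonormal rows and $\ell_r\le4d/T\le\frac18$. Lemma 8 with $m=2d$ bounds the first term by $Cd\log d$.

For the second term, put $\Theta=(I+E_0)^{-1/2}(E-E_0)(I+E_0)^{-1/2}$. On $\mathcal G$, both $\|E_0\|$ and $\|\Theta\|$ are $o(1)$, and
$$\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma_0})=\frac d2\big(\operatorname{tr}\Theta-\log\det(I+\Theta)\big)=(1+o(1))\frac d4\|E-E_0\|_F^2 .$$
Each block of $E$ is a sum of $T$ independent centred matrices. This gives
$$\mathbb E\|E_{12}\|_F^2=\mathbb E\|E_{21}\|_F^2=\frac{d^2}T,\qquad \mathbb E\|E_{22}\|_F^2=\frac{d^2}T\Big(1-\frac1d\Big).$$
So $\mathbb E\|E-E_0\|_F^2$ is at most $3d^2/T$ in the first case and equals $2d^2/T$ in the second. Substitute into (9) and use $d^3/T=T\lambda^2$. ∎

### D.3 Proof of Proposition 7

Given $(Y,Z)$, the rest of $(\mathcal O,y)$ is independent of $K$. Fix $J\subset[T]$ of size $\lfloor T/2\rfloor$. Let $Y'$ and $\Sigma'$ be the sums defining $Y$ and $\Sigma$ with the indices in $J$ omitted. By (1), except with probability $O(e^{-d})$,
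$$\Sigma\preceq(2T/d)I,\qquad \Sigma'\succeq(T/4d)I.$$

Condition on such a $Z$. We use independence of the targets, the Gaussian upper bound on $h(Y)$, and Lemma 8 for $Y'$:
$$\sum_{r\in J}I(k_r;Y)\le I\big((k_r)_{r\in J};Y\big)=h(Y)-h(Y')\le\frac d2\log\frac{\det\Sigma}{\det\Sigma'}+Cd\log d\le Cd^2 .$$
For any unit estimator $\hat k_r(Y)$ and any $s>0$, the variational formula for relative entropy gives
$$s\,\mathbb E\langle\hat k_r,k_r\rangle\le I(k_r;Y)+\frac{s^2}{2d}.$$
Optimising $s$ bounds the correlation by $\sqrt{2I(k_r;Y)/d}$. Its average over $r\in J$ is $O(\sqrt{d/T})$, by concavity. After averaging over $Z$, the optimal correlation is the same for every index, which proves the claim. ∎

## E THRESHOLD THEOREM

**Proof of Theorem 6.** Write $\mathcal E_+=\max\{\mathcal E,0\}$.

**Lower Bound on the Entropy:** We have
$$H(y)=\log\frac{N!}{(N-T)!}\ge T(\log N-1),\qquad H(y\mid\mathcal Y)=\log T!\ge T(\log T-1).$$
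Subadditivity and symmetry give $T\,H(y_t\mid\mathcal O)\ge H(y\mid\mathcal O)\ge H(y\mid\mathcal O,\mathcal Y)$. Subtracting the two bounds of Proposition 5 yields
$$H(y_t\mid\mathcal O)\ge\mathcal E_+-o(\log d).\tag{10}$$
The error $o(\lambda^2)$ is $o(\log d)$ whenever $\mathcal E\ge0$, and (10) is trivial otherwise.

**Upper Bound on the Entropy:** Take any decoder, with success probability $p$. By Proposition 4, there is a deterministic $L=e^{\mathcal E_++o(\log d)}\ge1$ such that $y_t\in\mathcal L$ and $|\mathcal L|\le L$ with probability $1-o(1)$. Distinguish three outcomes:

1. The decoder is correct.
2. The decoder is wrong, but $y_t\in\mathcal L$ and $|\mathcal L|\le L$.
3. Neither of these holds.

Given $\mathcal O$ and the outcome, $y_t$ has at most $1$, $L$ or $N$ possible values, respectively. Therefore
$$H(y_t\mid\mathcal O)\le\log3+(1-p)\log L+o(1)\log N=(1-p)\,\mathcal E_++o(\log d).\tag{11}$$
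Together, (10) and (11) prove (a). They also show that
$$p\,\mathcal E_+=o(\log d).\tag{12}$$

**The Threshold:** We have $\log T_{\rm leak}=\frac32\log d-O(\log\log d)$ and
$$\lambda^2=(T_{\rm leak}/T)^2\max\{3\log d,\tfrac43\log N\}.$$
If $T\le(1-\varepsilon)T_{\rm leak}$, both terms defining $\mathcal E$ are at most $-c_\varepsilon\log d$, for some $c_\varepsilon>0$. Proposition 4 then gives $\mathcal L=\{y_t\}$ with probability $1-o(1)$, proving (b).

If $T\ge(1+\varepsilon)T_{\rm leak}$, one of the two terms is at least $c_\varepsilon\log d$. Then (12) forces $p\to0$, proving (c).

**Vanishing Information:** Given $\mathcal O$, let $\nu$ be the posterior law of $y$, with marginals $\nu_r$. A uniform injection consists of the first $T$ values of a uniform permutation. Apply (5) with $f_r=\sqrt{N\nu_r}$ for $r\le T$ and $f_r=1$ for $r>T$. Under the prior, $\mathbb E\prod_{r\le T}f_r(y_r)\le1$. The variational formula for relative entropy now gives
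$$\mathrm{KL}(\nu\,\|\,\text{prior})\ge\sum_{r\le T}\mathbb E_\nu\log f_r(y_r)=\frac12\sum_{r\le T}\mathrm{KL}(\nu_r\,\|\,\mathrm{Unif}[N]).$$
Averaging over $\mathcal O$ and using symmetry, $I(y_t;\mathcal O)\le2I(y;\mathcal O)/T$. Proposition 5 gives (d). ∎

**Table 1: Capacity results according to what is supplied at recall.**

| Work | Memory | Supplied at recall | Capacity | Tightness |
|---|---|---|---|---|
| Anonymous (2026) | Outer-product head | Query and target | $\Omega(d^2/\log d)$ | Lower bound |
| Barnfield et al. (2026); Giorlandino et al. (2026) | Optimal linear map | Key | $2T\log T=d^2$ | Sharp |
| Theorem 3 | Outer-product head | Query and unrelated tokens | $T_{\rm head}$ | Sharp, with limiting accuracy |
| Theorem 6 | Same weights, any decoder | Everything except targets and answers | $T_{\rm leak}$ | Sharp, all-or-nothing |
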